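# AN OPTIMAL ZEROTH-ORDER STOPPING TEST FOR BLACK-BOX CONSTRAINED PROBLEMS ON A BOX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many function values are needed to check, rather than find, an approximately stationary point of a black-box constrained problem on an $n$-dimensional box. In the interior, a constant number suffices for a given multiplier. We show that on the boundary no dimension-free test exists. Suppose the Lagrangian gradient is known to within $\kappa$ times the tolerance, and let $K=\kappa^2\log n$. For $\kappa$ between an absolute constant and $n^{1/3}$, the optimal cost is $\Theta(K)$ with sequential queries and $\Theta(K\log K)$ with a single batch. For fixed $\kappa$, these costs are $\Theta(\log n)$ and $\Theta(\log n\log\log n)$. In contrast, every test based on the usual Gaussian or spherical directions needs $n^{1-o(1)}$ values. The lower bounds allow exact evaluations and arbitrary randomized algorithms.

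***Index Terms***— Zeroth-Order Optimization, Constrained Optimization, Stopping Test, Query Complexity

## 1. INTRODUCTION

Zeroth-order (ZO) constrained optimization concerns the problem

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad h_i(x)\le 0,\quad i=1,\dots,m,\tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is known and the functions are accessible only through their values. Dong et al. [1] proposed ZO-SPLM, a ZO version of the primal-dual method of [2]. They measure a pair $(x,y)$ by feasibility, complementary slackness, and the residual

$$R(x,y):=\operatorname{dist}\big(0,\ g+N_{\mathcal X}(x)\big),\qquad g:=\nabla f(x)+\nabla h(x)^\top y.\tag{2}$$

One query at $x$ gives the first two quantities, but not the third. The experiments in [1] take $\mathcal X$ to be a box and use batches of 10,000 random directions, with $n\le200$, when recording the time to stationarity. This suggests a question: what does it cost to recognize that the method may stop?

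Existing complexity results [1, 3, 4, 5] concern finding stationary points. Checking can be much cheaper. At an interior point $R=\|g\|$, and a constant number of random projections estimates this norm [6]. At a vertex, however, $R$ is the norm of the wrongly signed part of $g$, so signs matter.

The closest results come from sketching. Adapting $\ell_2$ samplers [7, 8] gives a test with about $\kappa^2\log^2n$ linear measurements. A single dominant coordinate can be located with $\Theta(\log\log n)$ adaptive measurements [9, 10]. The usual signal-energy argument for adaptive lower bounds [11] yields no growth with $n$ for our problem. Related work tests positive semidefiniteness through the least eigenvalue [12], or estimates a regression residual without learning the model [13]. Table 1 compares the available approaches.

**Table 1**: Queries needed to test stationarity on a box, with $K=\kappa^2\log n$

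| Approach | Mode | Queries |
|---|---|---|
| Coordinate differences | Batch | $n+1$ |
| Directions of [1], any decision rule | Batch | At least $n^{1-o(1)}$ (Theorem 2) |
| Adapted $\ell_2$ sampling [7, 8] | Batch | About $K\log n$ |
| **This work** | Batch | $\Theta(K\log K)$, optimal |
| **This work** | Sequential | $\Theta(K)$, optimal |

To our knowledge, it was not known whether any dependence on $n$ is necessary. Our contributions are: 1) a test, ZO-SST, that uses skewed heavy-tailed directions, and 2) matching lower bounds in both modes. The test borrows precision sampling [7], signed median estimates [14], and skewed projections [15]. The lower bounds use a compound Poisson prior and a stopping-time inequality that controls all scales at once. Lévy processes have previously been used to design sketches [16].

## 2. THE ZO-SST ALGORITHM

Let $\mathcal X$ be a box with nonempty interior, and fix $x\in\mathcal X$ and $y\ge0$. We are given a tolerance $\epsilon$, a reference vector $\bar g$, and a bound $\|g-\bar g\|\le G$. The reference may be zero or an earlier gradient estimate. Set

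$$\kappa:=G/\epsilon\ge2,\qquad K:=\kappa^2\log n.$$

Write $w_+$ and $w_-$ for the positive and negative parts of a vector $w$.

Let the rows of $S\in\mathbb R^{d\times n}$, where $d\le2n$, be those directions $\pm e_i$ that are feasible for $\mathcal X$ at $x$. Then $R=\|(Sg)_-\|$ and $\|S\|\le\sqrt2$. If $\|(S\bar g)_-\|>2.5G$, then $R>\epsilon$ and we reject immediately. Otherwise define

$$w:=\frac{Sg}{4G},\qquad \bar w:=\frac{(S\bar g)_+}{4G},\qquad v:=w-\bar w.$$

The vector $\bar w\ge0$ is known, $\|v\|\le1$, and $R=4G\|w_-\|$.

Let $\mathcal L=f+\langle y,h\rangle$ have an $L$-Lipschitz gradient. For $u\in\mathbb R^d$ and $\Delta=S^\top u$,

$$\left|\frac{\mathcal L(x+r\Delta)-\mathcal L(x)}{r}-\langle u,Sg\rangle\right|\le\frac{Lr}{2}\|\Delta\|^2.\tag{3}$$

After one query at $x$, each further query therefore measures $\langle u,v\rangle$ to any prescribed accuracy. We build $u$ from three independent ingredients:

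- `Pareto`: $\Pr(\xi>t)=t^{-2}$ for $t\ge1$. These weights occasionally make one coordinate dominate.
- `Skewed`: $s=1$ with probability $0.9$ and $s=-9$ otherwise. These multipliers have mean zero, but their median preserves the dominant coordinate's sign.
- `Sign`: $\chi=\pm1$ uniformly. These distinguish coordinates with different reference values.

For a sufficiently large absolute constant $A$, set

$$b=\sqrt{A\log n},\qquad\delta=Ab,\qquad\tau=A\delta,\qquad p=(4\kappa\tau)^{-2},$$
$$\ell=\lceil A\log K\rceil,\qquad Q=\lceil A^2\kappa\rceil,\qquad T=\lceil A/p\rceil.$$

**Algorithm 1** Zeroth-Order Skewed Stationarity Test (ZO-SST)

Perform $T$ independent rounds of the following steps.

1. Draw Pareto weights $\xi_1,\dots,\xi_d$. Assign coordinate $j$ to class $q(j)=\min\{\lfloor\xi_j\bar w_j/\delta\rfloor,Q\}$.
2. For $i=1,\dots,\ell$, draw fresh $s^i_1,\dots,s^i_d$ and $\chi^i_0,\dots,\chi^i_Q$. Use (3) to obtain $a_i$ with
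$$\Big|a_i-\sum_j\chi^i_{q(j)}s^i_j\xi_jv_j\Big|\le\delta/4.$$
*Sequential mode only:* abandon the round as soon as more than half of $|a_1|,\dots,|a_i|$ are below $\tau/2$.
3. For each $q<Q$, compute a median $\mu_q$ of $(\chi_q^ia_i)_{i\le\ell}$. Call $q$ *valid* if at least $0.87\ell$ of these numbers are within $\delta$ of $\mu_q$.
4. Record a *hit* if some valid $q$ satisfies $\mu_q+q\delta\le-\tau$.

Reject if there are at least $2Tp$ hits. Otherwise accept.

## 3. COMPLEXITY ANALYSIS

### 3.1. Assumptions and Stopping Tests

**Assumption 1.** *The set $\mathcal X$ is a box with nonempty interior, and $n\ge3$. A query at any point of $\mathbb R^n$ returns the exact values of $f,h_1,\dots,h_m$. The gradient of $\mathcal L$ is $L$-Lipschitz and $\|g-\bar g\|\le G$, with $L,G,\bar g$ known.*

**Definition 1** (Stopping test). *A stopping test is a randomized algorithm that, on every input satisfying Assumption 1,*

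- *accepts with probability at least $2/3$ if $R(x,y)\le\epsilon$;*
- *rejects with probability at least $2/3$ if $R(x,y)\ge2\epsilon$.*

*A batch test chooses all queries before seeing any answer. A sequential test may choose them adaptively. The cost is the worst-case number of queries.*

Throughout, $c$ and $C$ denote positive absolute constants.

### 3.2. Main Results

**Lemma 1** (Hit probability). *Let $2\le\kappa\le n$. In either mode, a round records a hit with probability at most $1.5p$ if $R\le\epsilon$, and at least $2.5p$ if $R\ge2\epsilon$. A sequential round uses $\mathcal O(1)$ queries in expectation.*

The proof is in Appendix A. The next lemma supplies the lower bounds.

**Lemma 2** (Hidden signs). *Let $J\in\mathbb R^n$ have independent coordinates, each the sum of the points of a Poisson process with intensity $\lambda t^{-3}dt$ on $[1,\infty)$. Let $Z\sim\mathcal N(0,I_n)$ be independent of $J$, fix $\bar g$, and set*

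$$g^\pm:=\bar g+Z\pm(J-\lambda\mathbf 1).\tag{4}$$

*For any algorithm making $k\le n$ exact adaptive linear measurements, the acceptance probabilities on $g^+$ and $g^-$ differ by at most $50\lambda k$. For nonadaptive measurements, they differ by at most $C\lambda k/\log(ek)$.*

*Proof.* We outline the argument here and give it in full in Appendix B.

1. **Interpolation**: Replace positive jumps gradually by negative ones. The contribution of a jump of size $t$ cancels through second order in $t$.
2. **Summing over scales**: A stopping time bounds this contribution, for coordinate $i$, by $C\,\mathbb E\min\{(t\rho_i)^3,t\rho_i\}$, where $\sum_i\mathbb E\rho_i^2\le5k$. Integration against $t^{-3}dt$ produces no logarithm.
3. **Batch cancellation**: For fixed directions, the contributions of different coordinates partly cancel. This saves a factor $\log k$. □

The squared norm of $J$ does collect a logarithm, because $\int t^2\,t^{-3}dt$ does. The jumps can therefore change the residual while their sign stays hidden.

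**Theorem 1.** *There is an absolute constant $\kappa_0$ such that, for $\kappa_0\le\kappa\le n^{1/3}$, the optimal cost of a stopping test is*

$$\Theta(K)\ \text{ for sequential tests},\qquad\Theta(K\log K)\ \text{ for batch tests}.$$

*The implied constants are absolute. ZO-SST attains the upper bounds for all $2\le\kappa\le n$. If inputs are restricted to $\bar g=0$, the lower bounds hold after division by $\log\kappa$.*

*Proof.* The two steps below are completed in Appendix C.

1. **Upper bounds**: Lemma 1 separates the two cases after $T=\mathcal O(K)$ rounds.
2. **Lower bounds**: Take $\lambda$ of order $1/K$. At a vertex of the box, $g^+$ has a small residual and $g^-$ a large one. Lemma 2 then applies. □

For fixed $\kappa\ge\kappa_0$, the costs are thus $\Theta(\log n)$ and $\Theta(\log n\log\log n)$, with or without a reference vector. The directions used in [1] cannot approach these costs.

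**Theorem 2.** *Fix $\kappa\ge\kappa_0$ and $\bar g=0$. A stopping test that uses only two-point differences along $k$ independent isotropic Gaussian or uniform spherical directions requires $k\ge n^{1-o(1)}$, however it processes the directions and values.*

The proof is in Appendix D.

**Remark 1.** *Consider an algorithm that returns index $i$ with probability $(1\pm0.1)g_i^2/\|g\|^2$. At $\kappa=\kappa_0$ and $\bar g=0$, a constant number of such samples, their signs, and a constant-cost estimate of $\|g\|$ give a stopping test at a vertex. Hence $\ell_2$ sampling needs $\Omega(\log n)$ linear measurements even with adaptivity. This is exponentially more than locating a dominant coordinate [9].*

## 4. APPLICATION TO ZO-SPLM

Algorithm 1 applies directly to an iterate $(x^t,y^t)$ of ZO-SPLM. Stationarity in [1] asks only that some multiplier exist, and ZO-SPLM keeps its multipliers in $[0,B]^m$. One batch can search that whole box.

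**Corollary 1.** *Suppose Assumption 1 holds with $\bar g=0$ and the same $L,G$ for all $y\in[0,B]^m$, and let $4\le\kappa\le n$. Define*

$$\mathcal Y:=\{y\in[0,B]^m:|\langle y,h(x)\rangle|\le\epsilon\}.$$

*There is a procedure using one batch of $\mathcal O(m\log\kappa\cdot K\log K)$ queries for which, with probability at least $2/3$, both statements hold:*

- *it returns a multiplier whenever some $y\in\mathcal Y$ has $R(x,y)\le\epsilon$;*
- *any returned multiplier $\hat y$ lies in $\mathcal Y$ and has $R(x,\hat y)<4\epsilon$.*

*Proof.* Divide $[0,B]^m$ into $\lceil2\kappa\rceil^m$ equal cubes, and choose one point of $\mathcal Y$ from each cube that meets it. If $y,y'$ share a cube, then $2\kappa(y-y')$ is a difference of two points of $[0,B]^m$. Since $g$ is affine in $y$,

$$|R(x,y)-R(x,y')|\le\|g(y)-g(y')\|\le G/\kappa=\epsilon.$$

Test every chosen point at tolerance $2\epsilon$, taking a majority over $\mathcal O(m\log\kappa)$ repetitions. The query points do not depend on $y$, so all these tests share the same evaluations. Return any accepted point. A union bound proves the claim. □

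We report no numerical experiments. Our constants are large and unoptimized, and at the dimensions tested in [1], coordinate differences remain the practical choice.

## 5. CONCLUSION

We have determined, up to absolute constants, the cost of checking stationarity on a box from function values. Active bounds raise the cost from constant to logarithmic in the dimension. Using one batch costs a further factor $\log K$, and Gaussian or spherical directions are exponentially less efficient than the best ones. When the reference vector must be zero, a factor $\log\kappa$ remains between our bounds. General convex sets $\mathcal X$ are not covered.

## A. PROOF OF LEMMA 1

We first show that a concentrated skewed sum identifies one of its coefficients.

**Lemma 3.** *Let $U=\sum_{j\in I}s_jY_j+U'$, where the $Y_j$ are fixed, the $s_j$ are independent skewed multipliers, and $U'$ is symmetric and independent of them. If $\Pr(|U-\mu|\le\eta)\ge0.85$, then $\mu$ is within $C\eta$ of zero or of some $Y_j$, $j\in I$.*

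*Proof.* Adding an independent variable cannot increase the largest probability of an interval of length $2\eta$. Thus $U'$ and every subsum of $\sum_js_jY_j$ give probability at least $0.85$ to some such interval.

Suppose two coefficients exceed $\eta/5$ in absolute value. Their subsum has outcomes of probabilities $0.81,0.09,0.09,0.01$. An interval of length $2\eta$ containing the first outcome misses the second and third. Every such interval therefore has probability at most $0.82$, a contradiction. Let $Y_*$ be the only coefficient exceeding $\eta/5$ in absolute value, or zero if there is none.

The remaining subsum $U''$ has centered terms bounded by $2\eta$. If its standard deviation is $\sigma>0$, the Berry–Esseen theorem gives $0.85\le C\eta/\sigma$. By Chebyshev's inequality, $|U''|\le C\eta$ with probability at least $0.99$.

The interval associated with $U'$ must meet its mirror image, so it contains zero. Hence $|U'|\le2\eta$ with probability at least $0.85$. It follows that $|U-Y_*|\le C\eta$ with probability at least $0.9\cdot0.99\cdot0.85>0.15$. This event must intersect $\{|U-\mu|\le\eta\}$. □

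In the rest of this appendix, $o(\cdot)$ refers to $A\to\infty$, uniformly in all other parameters. Put $Y_j=\xi_jv_j$. Note that $1/p=16A^5K$ and $K\ge4$.

**Size of $Y$.** Direct integration gives

$$\sum_j\Pr(|Y_j|>b)\le b^{-2},\qquad\sum_j\mathbb E[Y_j^4;|Y_j|\le b]\le b^2,$$

$$\sum_j\mathbb E[Y_j^2;|Y_j|\le b]\le\sum_jv_j^2\log(1+b^2/v_j^2)\le\log(1+db^2)\le b^2/2.$$

The last line uses that $z\mapsto z\log(1+b^2/z)$ is increasing and concave, and that $A$ is large. Chebyshev's inequality for the truncated sum of squares yields

$$\Pr(\|Y\|>b)\le5/b^2.\tag{5}$$

**The case $R\le\epsilon$.** Abandoning a round can only remove a hit, so consider batch mode. Condition on $\xi$. For class $q$, the error-free versions of $\chi_q^ia_i$ are independent copies of

$$U_q=\sum_{q(j)=q}s_jY_j+\chi_q\sum_{q(j)\ne q}\chi_{q(j)}s_jY_j.$$

This has the form in Lemma 3. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical probabilities of all intervals, for all $q<Q$, are accurate to $0.02$, except with probability $2Qe^{-c\ell}=o(p)$.

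Outside this exceptional event, a valid class satisfies $\Pr(|U_q-\mu_q|\le2\delta)\ge0.85$, with $\mu_q$ held fixed. If the class causes a hit, then $\mu_q\le-A\delta$. For large $A$, Lemma 3 therefore gives a coordinate $j$ of class $q$ with $|Y_j-\mu_q|\le C\delta$. For that coordinate,

$$\xi_jw_j=Y_j+\xi_j\bar w_j\le\mu_q+C\delta+(q+1)\delta\le-0.9\tau.$$

The probability that such a coordinate exists is at most $\|w_-\|^2/(0.9\tau)^2\le p/0.81$. The hit probability is thus at most $p/0.81+o(p)\le1.5p$.

**The case $R\ge2\epsilon$.** Let $Y_{-j}$ be $Y$ with coordinate $j$ removed, and define

$$E_j=\{\xi_jw_j\le-1.2\tau,\quad\|Y_{-j}\|\le b,\quad q(j)<Q\}.$$

If $w_j<0$, then $|Y_j|=\xi_j|w_j|+\xi_j\bar w_j$. The events $E_j$ are therefore disjoint. Also, $w_j<0$ and $q(j)=Q$ imply $|Y_j|\ge Q\delta$. Independence and (5) give

$$\sum_j\Pr(E_j)\ge\Big(1-\frac5{b^2}\Big)\frac{\|w_-\|^2}{(1.2\tau)^2}-\frac1{(Q\delta)^2}\ge\Big(\frac4{1.44}-o(1)\Big)p.$$

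Fix $\xi\in E_j$ and let $q=q(j)$. The variable $U_q-s_jY_j$ has mean zero and variance at most $9b^2$. It exceeds $\delta/4$ in absolute value with probability at most $144/A^2$.

By Hoeffding's inequality, with probability $1-o(1)$ at least $0.87\ell$ observations $\chi_q^ia_i$ are within $\delta/2$ of $Y_j$. So is their median. The class is then valid, and

$$\mu_q+q\delta\le\xi_jw_j+\delta/2\le-\tau.$$

Each measurement with $|U_q-s_jY_j|\le\delta/4$ also has $|a_i|\ge\tau/2$. By the gambler's ruin formula, the sequential round is abandoned with probability $o(1)$. The hit probability is therefore at least $2.5p$ in either mode.

**Sequential cost.** If $\|Y\|\le b$, each measurement has $|a_i|\ge\tau/2$ with probability at most $9b^2/(\tau/4)^2\le1/4$. The round then lasts at most two measurements in expectation. By (5), its unconditional expected cost is at most

$$2+5\ell/b^2=\mathcal O(1+\log K/\log n)=\mathcal O(1).\qquad\square$$

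## B. PROOF OF LEMMA 2

Fix the algorithm's random seed. By Gram–Schmidt orthogonalization and padding, we may assume that its measurement vectors $u_1,\dots,u_k$ are orthonormal. Let $\varphi\in\{0,1\}$ indicate acceptance. Let $F(\theta)=\mathbb E_\theta\varphi$ be the acceptance probability on input $\theta+Z$. As a Gaussian convolution of a bounded function, $F$ is smooth with bounded derivatives.

Conditional on earlier answers, the component of $Z$ orthogonal to the earlier measurement vectors is standard Gaussian on that subspace. Hence $z_j=\langle u_j,Z\rangle$ are independent standard normals. Define

$$M_i=\sum_{j=1}^ku_{j,i}z_j,\qquad V_i=\sum_{j=1}^ku_{j,i}^2.$$

Then $V_i\le1$ and $\sum_iV_i=k$. Multiplying the conditional likelihood ratios of the answers gives

$$F(\theta+te_i)=\mathbb E_\theta\big[\varphi\,e^{tM_i-t^2V_i/2}\big],\qquad\partial_iF(\theta)=\mathbb E_\theta[\varphi M_i].\tag{6}$$

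**Interpolation.** For $\alpha\in[0,1]$, let $\theta^\alpha$ be $\bar g$ plus two independent centered compound Poisson vectors. The first has positive jumps, with intensity $(1-\alpha)\lambda t^{-3}dt$ on $[1,\infty)$ in each coordinate. The second has negative jumps, whose sizes have intensity $\alpha\lambda t^{-3}dt$. Since $\mathbb EJ_i=\lambda$, the vectors $\theta^0+Z$ and $\theta^1+Z$ have the laws of $g^+$ and $g^-$.

The jump measure has finite mass and finite mean. The compound Poisson generator formula therefore gives

$$\frac d{d\alpha}\mathbb EF(\theta^\alpha)=-\lambda\,\mathbb E\sum_i\int_1^\infty\big[F(\theta^\alpha+te_i)-F(\theta^\alpha-te_i)-2t\,\partial_iF(\theta^\alpha)\big]\frac{dt}{t^3}.$$

Define

$$D(t;M,V)=2e^{-t^2V/2}\sinh(tM)-2tM,\qquad H_i=\int_1^\infty D(t;M_i,V_i)\frac{dt}{t^3}.$$

Since $\mathbb E_\theta|D(t;M_i,V_i)|\le2+2t$, Fubini's theorem applies. By (6),

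$$|\mathbb EF(\theta^1)-\mathbb EF(\theta^0)|\le\lambda\sup_\theta\mathbb E_\theta\Big|\sum_iH_i\Big|.\tag{7}$$

Fix $\theta$ from now on.

**Adaptive measurements.** Realize $z_j$ as the increment $W_j-W_{j-1}$ of a Brownian motion. For a fixed $i$ and $0\le r\le k$, put

$$M(r)=\int_0^ru_{\lceil s\rceil,i}\,dW_s,\qquad V(r)=\int_0^ru_{\lceil s\rceil,i}^2\,ds.$$

Let $\rho=\max\{\sup_r|M(r)|,\sqrt{V_i}\}$. Doob's inequality gives $\mathbb E\rho^2\le5\,\mathbb EV_i$.

Fix $t>0$ and abbreviate $D=D(t;M_i,V_i)$. On $\{t\rho<1\}$,

$$|D|\le2|\sinh(tM_i)-tM_i|+t^2V_i|\sinh(tM_i)|\le2(t\rho)^3.$$

For the complementary event, consider $\mathcal E_\pm(r)=\exp(\pm tM(r)-t^2V(r)/2)$. These are martingales because $V(r)\le1$. Let $\sigma$ be the first time that $t\max\{|M(r)|,\sqrt{V(r)}\}$ reaches one. Then $\{\sigma\le k\}=\{t\rho\ge1\}$, and continuity gives $\mathcal E_\pm(\sigma)\le e$ on this event. By optional stopping,

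$$\mathbb E[\mathcal E_\pm(k);t\rho\ge1]=\mathbb E[\mathcal E_\pm(\sigma);\sigma\le k]\le e\Pr(t\rho\ge1).$$

Since $|D|\le\mathcal E_+(k)+\mathcal E_-(k)+2t\rho$, we obtain

$$\mathbb E|D|\le2\,\mathbb E[(t\rho)^3;t\rho<1]+8\,\mathbb E[t\rho;t\rho\ge1].$$

Integrating against $t^{-3}dt$ over $(0,\infty)$ gives

$$\mathbb E|H_i|\le10\,\mathbb E\rho^2\le50\,\mathbb EV_i.$$

Summing over $i$ in (7) proves the bound $50\lambda k$.

**Nonadaptive measurements.** Now $P=\sum_ju_ju_j^\top$ is a fixed projection of rank $k$, and $V_i=P_{ii}$. Indices with $V_i=0$ contribute nothing. For the others, $\omega_i=M_i/\sqrt{V_i}$ are jointly Gaussian standard normals with correlations $P_{ij}/\sqrt{V_iV_j}$.

Fix $a\ge1$. Substituting $s=t\sqrt{V_i}$ gives $H_i=V_i(\psi_i(\omega_i)+\zeta_i)$, where

$$\psi_i(\omega)=\int_{\sqrt{V_i}}^aD(s;\omega,1)\frac{ds}{s^3}-\frac{2\omega}a,\qquad\zeta_i=\int_a^\infty2e^{-s^2/2}\sinh(s\omega_i)\frac{ds}{s^3}.$$

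Clearly $\mathbb E|\zeta_i|\le a^{-2}$. For a standard normal $\omega$, the Hermite expansion gives

$$\mathbb ED(s;\omega,1)^2=4\sum_{j\ge3,\ j\text{ odd}}\frac{s^{2j}}{j!}\le s^6e^{s^2}.$$

Thus $\psi_i(\omega_i)$ has mean zero and $L^2$ norm at most $\Gamma:=ae^{a^2/2}+2$.

Expanding in Hermite polynomials again, the correlation of two centered functions of jointly Gaussian variables is at most the correlation of those variables in absolute value. By Cauchy–Schwarz,

$$\mathbb E\Big(\sum_iV_i\psi_i(\omega_i)\Big)^2\le\Gamma^2\sum_{i,j}\sqrt{V_iV_j}\,|P_{ij}|\le\Gamma^2k\|P\|_F=\Gamma^2k^{3/2}.$$

Choosing $a^2=1+\frac14\log k$ yields

$$\mathbb E\Big|\sum_iH_i\Big|\le\frac k{a^2}+\Gamma k^{3/4}\le\frac{Ck}{\log(ek)}.$$

Substitute this into (7). Averaging over the random seed completes both cases. □

## C. PROOF OF THEOREM 1

**Upper bounds.** The rounds are independent and $Tp\ge A$. By Lemma 1 and Chernoff's inequality, the error probability is at most $e^{-cA}\le1/10$. Batch mode uses $1+T\ell=\mathcal O(K\log K)$ queries. Sequential mode uses at most $CK$ queries in expectation. Terminating it after $20CK$ queries adds at most $1/20$ to its error probability.

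**Hard instances.** Take

$$\mathcal X=[0,1]^n,\qquad x=0,\qquad f=\langle g,\cdot\rangle,\qquad h_i\equiv-1,\qquad y=0.\tag{8}$$

Every query is one linear measurement of $g$, and $R=\|g_-\|$. These instances also satisfy the smoothness and regularity assumptions of [1].

By scaling, assume $G=4\sqrt n$ and $\epsilon=4\sqrt n/\kappa$. Use (4) with

$$\lambda=2^{14}/K,\qquad\bar g=a\mathbf 1,\qquad a=1+3\sqrt{\log\kappa}.$$

Take $\kappa_0$ large enough that $\lambda\le1$. The following three statements hold with probability tending to one as $\kappa_0\to\infty$, uniformly over $\kappa_0\le\kappa\le n^{1/3}$.

1. **Both inputs satisfy Assumption 1.** The probability of any jump above $\sqrt n$ is at most $\lambda/2$. After deleting such jumps, each coordinate of $J$ has second moment at most $\frac12\lambda\log n+\lambda^2=o(1)$. Hence $\|J\|\le\sqrt n$ with high probability. Together with $\|Z\|\le2\sqrt n$, this gives $\|g^\pm-\bar g\|\le G$.

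2. **The input $g^+$ has $R\le\epsilon$.** We have $g_i^+\ge Z_i+a-1$. Therefore
$$\mathbb E\|(g^+)_-\|^2\le ne^{-(a-1)^2/2}=n\kappa^{-9/2}=o(\epsilon^2),$$
and Markov's inequality applies.

3. **The input $g^-$ has $R\ge2\epsilon$.** Let $U$ be the sum of the squares of all jumps in $[n^{1/20},n^{1/10}]$. Then
$$\mathbb EU=\frac{n\lambda\log n}{20}=\frac{2^{14}n}{20\kappa^2},\qquad\operatorname{Var}U\le\frac{\lambda n^{6/5}}2.$$
Since $\kappa^2\le n^{2/3}$, the variance is $o((\mathbb EU)^2)$. Thus $U\ge\mathbb EU/2$ with high probability. Also with high probability, $a+\lambda+\max_iZ_i\le n^{1/20}/2$. Every coordinate containing one of these jumps then has $g_i^-\le-J_i/2$. As $J_i^2$ is at least the sum of the squares of its jumps,
$$\|(g^-)_-\|^2\ge U/4\ge\frac{2^{14}n}{160\kappa^2}\ge4\epsilon^2.$$

**Lower bounds.** For large $\kappa_0$, a stopping test must have acceptance probabilities on $g^+$ and $g^-$ that differ by at least $1/4$. We may assume that its cost $k$ is at most $n$, since $K\log K=\mathcal O(n)$.

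Lemma 2 gives $k\ge1/(200\lambda)=\Omega(K)$. For a batch test it gives $k/\log(ek)\ge c/\lambda$, and hence $k=\Omega(K\log K)$.

**Zero reference.** The same inputs satisfy

$$\|g^\pm\|\le(4+a)\sqrt n\le2\epsilon\kappa\sqrt{\log\kappa}$$

with high probability. Repeat the construction with $\kappa/(2\sqrt{\log\kappa})$ in place of $\kappa$, enlarging $\kappa_0$ if needed. The new inputs satisfy $\|g^\pm\|\le\kappa\epsilon$, with $1/\lambda\ge cK/\log\kappa$ and $\log(1/\lambda)\ge c\log K$. This proves the last assertion. □

## D. PROOF OF THEOREM 2

We use two classical facts [17]. The lognormal law is not determined by its moments. For an indeterminate moment problem on $\mathbb R$, every real number is an atom of some solution.

Consequently, there are laws $\nu_0,\nu_1$ whose moments are all finite and equal, such that $\nu_0$ is supported on $[0,\infty)$ and $\nu_1$ has a negative atom. Rescale both so that $\int t_-^2\,d\nu_1=36$.

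Use the instance (8) with $g=\theta+Z$, where $\theta\sim\nu_0^{\otimes n}$ or $\theta\sim\nu_1^{\otimes n}$, and set $\epsilon=2\sqrt n$. By the law of large numbers, with probability tending to one, the first input has $R\le\|Z\|\le\epsilon$ and the second has $R\ge\|\theta_-\|-\|Z\|\ge2\epsilon$. Both satisfy $\|g\|\le\kappa_0\epsilon$ if the absolute constant $\kappa_0$ is large enough.

Assume $k<n$, and condition on the directions and the test's seed. Define $F$ and $V_i$ as in Appendix B. Differentiating (6) and using the $L^2$ norm of a Hermite polynomial gives, for every $\theta$ and every integer $j\ge1$,

$$|\partial_i^{2j}F(\theta)|\le\sqrt{(2j)!}\;V_i^j.$$

Replace the coordinates of $\theta$ one at a time, and apply Taylor's theorem with a remainder of order $2j$. The lower-order terms cancel because the moments agree. The two acceptance probabilities thus differ by at most $C_j\sum_iV_i^j$, where $C_j$ depends only on $j$.

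The directions span a uniformly random $k$-dimensional subspace. Hence $V_i\sim\operatorname{Beta}(k/2,(n-k)/2)$, and

$$\mathbb E\sum_iV_i^j=n\prod_{r=0}^{j-1}\frac{k+2r}{n+2r}\le n\Big(\frac{k+2j}n\Big)^j.$$

For large $n$, a stopping test needs a difference of at least $1/4$. Therefore $k\ge c_jn^{1-1/j}-2j$ for some $c_j>0$. Since $j$ is arbitrary, $k\ge n^{1-o(1)}$. □
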